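# Polynomial-Time Learnability of Word Order in Pregroup Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pregroup grammars whose categories consist of a head with left and right arguments. We prove that they are learnable in polynomial time from random, unparsed, feature-tagged sentences in which heads are marked. The grammars may be ambiguous and of unbounded width, and they generate all context-free languages without the empty string. The learner identifies the tagged language exactly, in time polynomial in the mean sentence length and the inverse frequency of the rarest word. Without any frequency bound, it learns the distribution in total variation and does not over-generalise. The algorithm solves equations in a free group and compares barycentres in its Cayley tree. Two hardness results explain the form of these theorems.

*Keywords*: Learning from positive examples, Pregroup grammars, Word order, Stochastic grammars, Free groups.

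## 1. Introduction

In a pregroup grammar [12] (PG for short), the category of a word says what the word combines with and in which order. Béchet, Foret and Tellier [1] observed that the first piece of information is largely common to all languages. Following work on semantic types [8], they proposed to give it to the learner as a *feature tag* on each word. What remains to be learned is word order.

They proved that this is possible in the limit, as Kanazawa [10] had done for bounded classes of categorial grammars, and they left tractability open. Their algorithm produces constraints but does not solve them, and choosing among the solutions may require inclusion tests. Delpeuch [7] later proved related induction problems NP-complete.

Guarantees for learning context-free grammars from unparsed text usually exclude ambiguity or require nonterminals to be statistically distinguishable. Examples are very simple grammars [18], where all arguments lie on one side, unambiguous NTS grammars with separation parameters [4], and anchored grammars [5]. Without tags, even probabilistic automata encode the noisy parity problem [11].

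We give a polynomial algorithm for the categories that [1] calls *pattern $P_1$*, when tags show the head of each category and sentences are drawn from the grammar with arbitrary unknown probabilities. We assume nothing about ambiguity, width or separation.

Several tools are borrowed. The free group interpretation of categories is classical [14], and Yokomori [18] learns from linear equations on word counts. Our passage from counts to the free group is an effective form of a principle of Magnus and Stallings [16]. For barycentres in trees see [17]. Our last step resembles the shifting of outputs in transducer learning [13]. To our knowledge, their combination and the resulting theorems are new.

Section 2 presents the grammars. Section 3 gives the hardness results and states the main theorems. Section 4 describes the algorithm, and Section 5 proves its properties.

## 2. Pregroup grammars

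### 2.1. Background

Let $P$ be a finite set of primitive categories, ordered by equality, with a sentence category $s$. A category is a string of iterated adjoints $p^{(i)}$, where $p^l=p^{(-1)}$ and $p^r=p^{(1)}$. Adjoints reverse products. A string of words is a sentence when a product of their categories reduces to $s$ by contractions $p^{(i)}p^{(i+1)}\to1$.

DEFINITION 2.1 (Pattern $P_1$). A category has *pattern $P_1$* if it is $L^r\,p\,R^l$ with $p\in P$ and $L,R\in P^*$. Its *head* is $p$, and its *arguments* are the letters of $LR$. Its *tag* consists of its head and the multiset of its arguments.

This is the feature tag of [1] with the head marked. The mark is independent of word order. It can also be expressed within the framework of [1], by using a separate primitive $\bar p\ge p$ for arguments.

As in the class $\mathcal G_f$ of [1], we suppose that distinct categories of one word have distinct tags. Taking tagged words as letters then gives the following object.

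DEFINITION 2.2 (Headed grammar). A *headed grammar* $G$ assigns to each word $c$ of a finite alphabet $\Sigma$ one category $L_c^r\,\mathrm{hd}(c)\,R_c^l$ of pattern $P_1$. A learner who sees $c$ also sees $\mathrm{hd}(c)$.

Our algorithm uses the multiset only to tell apart the entries of a word. If each word has one category, heads alone suffice.

**Derivations.** We identify the category of $c$ with the rule
$$\mathrm{hd}(c)\to L_c\;c\;R_c .$$
By a result of Buszkowski ([2], see [1, Lemma 3.5]), the language $\mathcal L(G)$ is the one generated from $s$ by these rules. Each node of a derivation carries one word. A *$p$-phrase* is a string derived from $p$.

After erasing tags, headed grammars generate every context-free language without the empty string. Indeed, take any grammar with exactly one terminal per rule, and make a copy of each nonterminal for each position it can occupy relative to that terminal. Then distinct rules for a terminal have distinct tags.

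### 2.2. The free group image

Let $F$ be the free group on $P$. Define a homomorphism $h:\Sigma^*\to F$ by
$$h(c)=L_c^{-1}\,\mathrm{hd}(c)\,R_c^{-1}.$$
By induction on derivations, $h(w)=p$ for every $p$-phrase $w$. A word over a basis of $F$ is *positive* if it has no inverse letter. The empty word is positive.

The image loses some word order. A preposed adjective $nn^l$ and a postposed adjective $n^rn$ both map to $1$.

## 3. Learning

### 3.1. Background

DEFINITION 3.1 (Stochastic headed grammar). A *stochastic headed grammar* $(G,q)$ gives each word a weight $q(c)>0$, the weights of the words with a given head summing to $1$. A random sentence $w$ is derived from $s$ by choosing rules independently with these probabilities. We require that the derivation have finite expected size, and we discard words and primitives that occur in no derivation. We write
$$\mu=\mathbb E|w|,\qquad \gamma=\min_{c\in\Sigma}\Pr(c\text{ occurs in }w).$$

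The learner receives independent random sentences. It sees neither their derivations nor $q$.

### 3.2. Two obstacles

First, some assumption on the distribution is needed. DNF formulas are not polynomially PAC-predictable if local pseudorandom generators of every polynomial stretch exist [6]. The following reduction is in the style of [15].

THEOREM 3.2. *Suppose that headed grammars can be PAC-predicted in polynomial time, under arbitrary distributions, from positive and negative tagged examples. Then so can DNF formulas. This holds even if $|P|=3$ and the only unknown is the side on which each modifier attaches.*

PROOF. Take the fixed rules
$$S\to NkS\mid z,\qquad N\to a\mid gX\mid NXfN,\qquad X\to e\mid tN\mid Xo .$$
Each modifier $v$ is either *true*, with rule $X\to vX$, or *false*, with rule $X\to Xv$. Its tag is the same in both cases. We claim that
$$K=(gtav_1ef)\cdots(gtav_jef)\,a\,o$$
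is an $N$-phrase iff some $v_i$ is true.

In both cases, $gtav_ie$ is an $N$-phrase followed by an $X$-phrase. So any sequence of bracketed blocks followed by an $N$-phrase is an $N$-phrase. If $v_i$ is true, the factor $u$ running from the $a$ of block $i$ to the last $a$ is an $N$-phrase. Hence so is $gtuo$, and so is $K$.

Conversely, fix a derivation of $K$. The subtree of a true $v_i$ yields just $v_ie$, because $f$ comes next. So every $X$-subtree ending with $a$ is rooted at some $t$. In particular, the argument of $o$ is rooted at the $t$ of some block $i$. If $v_i$ were false, its argument would end with the $a$ of block $i$ and would contain that $t$. It would then contain the whole subtree of that $t$, which reaches the last $a$. This is impossible, and the claim follows.

A string $K_1k\cdots K_rkz$ of such factors is a sentence iff every $K_j$ is an $N$-phrase. Given a CNF formula with $r$ clauses, take a modifier $v_{j,\ell}$ for each $j\le r$ and each literal $\ell$, true iff $\ell$ belongs to clause $j$. Encode an assignment by letting $K_j$ list the $v_{j,\ell}$ for which the assignment satisfies $\ell$. This encoding is a sentence iff the assignment satisfies the formula. Complementing the labels gives DNF. ∎

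Second, a learner cannot always keep the argument multisets that it was shown.

THEOREM 3.3. *It is NP-complete to decide whether a single tagged string, in which distinct words have distinct heads, is generated by a headed grammar with those tags.*

PROOF. Membership in NP is clear. We reduce from 3SAT in which each clause is entirely positive or entirely negative [9].

Take words $e,a,b$ with categories $E,A,B$. Each variable is a word $y$ with its own head $Y$ and one argument $E$. A positive clause on $y_1,y_2,y_3$ gets a new word $k$, with a new head and arguments $Y_1,Y_2,Y_3,A,A,B,B,E,E$, and the string
$$e\,(y_1ebae)(y_2ebae)\,y_3e\;k\;(aey_1eb)(aey_2eb)\,aa .$$
A negative clause gets the mirror image. Concatenate these strings after one word with head $s$. For each clause, this word takes as arguments the head of $k$, $Y_1$, $Y_2$, four $A$, two $B$ and three $E$.

Call $y$ true if its rule is $Y\to yE$. The tags determine the multiset of the 13 letters in the phrase of $k$. In a positive clause, exactly three factors containing $k$ have this multiset. They begin at the three variables to the left of $k$, and the variable that begins the phrase must be true. Negative clauses are symmetric.

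Conversely, fix a satisfying assignment. In each clause, choose the factor belonging to a satisfied literal. It cuts no $Y$-phrase, so the orders for the words $k$ and for the root can be read off the string. ∎

A grammar as in Theorem 3.3 generates only one sentence $w$, so $\mu=|w|$ and $\gamma=1$. Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial learner must therefore be allowed to move arguments from one word to another.

### 3.3. Learnability from random examples

THEOREM 3.4 (Exact learning). *There is an algorithm which, given $\Lambda$, $\delta$ and random sentences of a stochastic headed grammar $(G,q)$ with $\mu/\gamma\le\Lambda$, runs in time polynomial in $\Lambda$ and $1/\delta$. With probability at least $1-\delta$, it returns a headed grammar $H$ with the same heads such that:*

1. *every string has as many derivations in $H$ as in $G$, so that $\mathcal L(H)=\mathcal L(G)$ and $(H,q)$ has the same distribution as $(G,q)$;*
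2. *$H=G$, provided that for no $p\ne s$ the set of $p$-phrases is the concatenation of two sets of nonempty strings.*

Some proviso is necessary in part 2. The rules $s\to zXY$, $X\to Yc$ and the rules $s\to zYX$, $X\to cY$ have the same tags and generate the same strings.

COROLLARY 3.5. *Suppose that every primitive other than $s$ is the whole category of some word. Then $G$ itself can be found within the same bounds from the unmarked feature tags of [1].*

THEOREM 3.6 (Learning without a frequency bound). *There is an algorithm which, given $n\ge|\Sigma|$, $M\ge\mu$, $\varepsilon,\delta\in(0,1)$ and random sentences of $(G,q)$, runs in time polynomial in $n$, $M$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a stochastic headed grammar whose language is contained in $\mathcal L(G)$ and whose distribution is within total variation distance $\varepsilon$ of the target.*

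## 4. Learning headed grammars from tagged examples

We describe the algorithm of Theorem 3.4. Steps 1 to 3 use separate samples. The number of occurrences of $c$ in $w$ is written $|w|_c$.

### 4.1. Default words (first step)

For every word $c$, estimate
$$\ell(c)=\frac{\mathbb E(|w|_c\,|w|)}{\mathbb E|w|_c}$$
by the ratio of the sample means. For each $p$, let the *default word* $d_p$ be a word with head $p$ whose estimate is least. Let $D$ be the set of default words.

The elements $x_p=h(d_p)$ will form a basis of $F$. The learner does not know how they are written over $P$. It computes in $F$ by treating the $x_p$ as formal letters.

### 4.2. Group equations (second step)

Let $r=|\Sigma\setminus D|$. Draw sentences until $w_0,\dots,w_r$ are found whose count vectors on $\Sigma\setminus D$ are affinely independent. Solve
$$h(w_0)=h(w_1)=\dots=h(w_r),\qquad h(d_p)=x_p$$
for the remaining values $h(c)$, by the method of Lemma 5.5 below. Put $\sigma=h(w_0)$. This is $s$ written in the letters $x_p$.

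### 4.3. Barycentres (third step)

Let $\mathcal T$ be the Cayley tree of $F$ for the basis $(x_p)$, each edge being a real segment of length $1$. The group acts on $\mathcal T$ on the left by isometries.

An occurrence of $c$ in a sentence $ucv$ gives the vertex $h(u)^{-1}$. Let $\hat b_c\in\mathcal T$ minimise the sum of the squared distances to the vertices given by all occurrences of $c$ in the sample. For $p=\mathrm{hd}(c)$, let $\lambda_c\in F$ be the element such that
$$\mathrm{dist}(\lambda_c\hat b_c,\ \hat b_{d_p})<2/5 .$$
Define $\rho_c$ by $x_p=\lambda_c\,h(c)\,\rho_c$.

The learner now has a formal rule $x_p\to\lambda_c\,c\,\rho_c$ for each word. These rules may contain inverse letters.

### 4.4. Removal of inverses (fourth step)

Let $V$ be a positive word not containing $x_p$.

- The *left move* $(p,V)$ replaces $\lambda_c$ by $V\lambda_c$ for each $c$ with head $p$. It then substitutes $V^{-1}x_p$ for $x_p$ in $\sigma$ and in all the $\lambda_c$ and $\rho_c$.
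- The *right move* $(p,V)$ replaces $\rho_c$ by $\rho_cV$ for each $c$ with head $p$. It then substitutes $x_pV^{-1}$ for $x_p$ in the same way.

All words are kept reduced.

**Algorithm 1**, which learns a headed grammar.

> **Require:** $\Lambda$, $\delta$ and a source of random sentences.
>
> Compute $D$, $h$, $\sigma$ and all $\lambda_c,\rho_c$ by steps 1 to 3.
>
> Write $\sigma=Vx_sV'$. Apply the left move $(s,V)$ and the right move $(s,V')$.
>
> **While** some $\lambda_c$ begins, or some $\rho_c$ ends, with an inverse letter: take the maximal block $V^{-1}$ of inverse letters at that end, and apply the left or right move $(\mathrm{hd}(c),V)$ respectively.
>
> **Ensure:** the grammar $H$ with rules $x_{\mathrm{hd}(c)}\to\lambda_c\,c\,\rho_c$, each $x_p$ being renamed $p$.

EXAMPLE 4.1. Take the lexicon
$$\textit{he}:\pi,\quad \textit{cats}:n,\quad \textit{sleeps}:\pi^rs,\quad \textit{loves}:\pi^rsn^l,\quad \textit{thinks}:\pi^rss^l,\quad \textit{small}:nn^l,$$
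with defaults *he*, *cats* and *sleeps*. For step 2 it suffices to see *he sleeps*, *he loves small cats*, *he thinks he loves cats* and *he thinks he loves small small cats*. They give
$$h(\textit{loves})=x_sx_n^{-1},\qquad h(\textit{thinks})=x_\pi^{-1},\qquad h(\textit{small})=1,\qquad \sigma=x_\pi x_s .$$
Step 3 finds $\lambda_c=1$ for every word, whereas a postposed adjective would have had $\lambda_c=x_n$. The left move $(s,x_\pi)$ then restores the lexicon.

## 5. Properties of the algorithm

In this section, "polynomial" means polynomial in $\Lambda$ and $1/\delta$.

### 5.1. Random derivations

Let $T_p$ be a random derivation from $p$, and let $T_c$ be one whose root word is $c$. Let $m(p)$ and $m(c)$ be their mean sizes. Put $\nu(c)=\mathbb E|w|_c$ and $\nu(p)=\sum_{\mathrm{hd}(c)=p}\nu(c)$.

A *$p$-context* $C$ is a derivation from $s$ with one occurrence of $p$ left unexpanded. Its weight $q(C)$ is the product of the weights of its words. A node $v$ splits a derivation into a context $C_v$ and a subtree $T_v$. Weights multiply, so for $p=\mathrm{hd}(c)$ and any $\varphi\ge0$,
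$$\mathbb E\sum_{v\text{ carrying }c}\varphi(C_v,T_v)\;=\;q(c)\sum_{p\text{-contexts }C}q(C)\,\mathbb E\,\varphi(C,T_c).\tag{1}$$
In particular, $\nu(c)=q(c)\nu(p)$.

LEMMA 5.1. *The numbers $|\Sigma|$, $1/\gamma$, $1/\nu(c)$, $1/q(c)$, $m(c)$, $m(p)$ and $|L_cR_c|$ are at most $\Lambda$. For fixed $k$, $\mathbb E|w|^k=O(\Lambda^{2k})$.*

PROOF. The first four bounds follow from $\nu(c)\ge\gamma$ and $\sum_c\nu(c)=\mu\ge1$. The topmost nodes carrying $c$ have disjoint subtrees, and their expected number is at least $\gamma$. So (1) gives $\gamma\,m(c)\le\mu$. The number $m(p)$ is an average of numbers $m(c)$, and $|L_cR_c|\le m(c)$.

Now expand the derivation one node at a time. Consider the number of expanded nodes plus the sum of $m(p)$ over the pending nodes. This is a martingale starting at $\mu$, with increments of absolute value at most $\Lambda$. If $|w|\ge j$, its value after $j$ steps is at least $j$. Azuma's inequality gives $\Pr(|w|\ge j)\le\exp(-j/(8\Lambda^2))$ for $j\ge2\Lambda$. The moment bounds follow. ∎

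We shall use Chebyshev's inequality in the following form. Given polynomially many functions of $w$ with polynomial second moments, a polynomial sample estimates all their means to any prescribed inverse polynomial accuracy, except with probability $\delta/4$.

### 5.2. Convergence of the first three steps

LEMMA 5.2. *With a polynomial sample, except with probability $\delta/4$, step 1 sees all words and, for every $p$,*
$$\sum_{t\text{ argument of }d_p}m(t)\;\le\;m(p)-\tfrac12 .\tag{2}$$

Here and below, arguments are counted with multiplicity.

PROOF. By Lemma 5.1, all words are seen and all $\ell(c)$ are estimated within $1/4$. By (1), $\ell(c)-m(c)$ depends only on $\mathrm{hd}(c)$. Hence
$$m(d_p)\le\min_{\mathrm{hd}(c)=p}m(c)+\tfrac12\le m(p)+\tfrac12 .$$
The left side of (2) is $m(d_p)-1$. ∎

Assume (2) from now on. Fix a linear order $\prec$ on $P$ along which $m$ is nondecreasing. The arguments of $d_p$ then precede $p$.

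DEFINITION 5.3 (Frame). A *frame* gives, for each $p$, two words $A_p,B_p$ over $\{t\in P:t\prec p\}$. Its *letters* are the elements $x_p=A_p^{-1}\,p\,B_p^{-1}$ of $F$.

The map $p\mapsto x_p$ is triangular, so the letters of a frame form a basis of $F$. By induction along $\prec$, each $p=A_px_pB_p$ is a positive word $U_p$ in these letters. It contains $x_p$ once, and otherwise only letters $x_t$ with $t\prec p$. We regard a word over $P$ as a positive word in the letters by replacing each $t$ with $U_t$.

The *initial frame* has $A_p=L_{d_p}$ and $B_p=R_{d_p}$. Its letters are the $h(d_p)$, as in Section 4.1. In this frame, (2) gives $|U_p|\le2m(p)$ by induction. Consequently
$$|U_p|\le2\Lambda,\qquad |h(c)|\le 2m(\mathrm{hd}(c))+2m(c)\le4\Lambda .\tag{3}$$

The next lemma says that a linear relation on word counts which almost always holds must come from the categories.

LEMMA 5.4. *Let $a:\Sigma\to\mathbb Q$, and put $f(w)=\sum_ca(c)|w|_c$. Suppose that $\Pr(f(w)\ne\tau)<1/(2\Lambda^2)$ for some $\tau$. Then there are numbers $\tau_p$, with $\tau_s=\tau$, such that for all $c$,*
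$$a(c)=\tau_{\mathrm{hd}(c)}-\sum_{t\text{ argument of }c}\tau_t .$$

PROOF. Apply $f$ to derivations through their yields. Let $\tau_p$ be a most probable value of $f(T_p)$, and put $\eta_p=\Pr(f(T_p)\ne\tau_p)$. Then $\tau_s=\tau$.

Generate a sentence in a fixed order, but postpone the first $p$-node met until everything else has been expanded. Such a node exists with probability at least $\gamma$. Given everything else, its subtree is distributed as $T_p$, so $f(w)\ne\tau$ with conditional probability at least $\eta_p$. Thus $\gamma\eta_p\le\eta_s$, which gives $\eta_p<1/(2\Lambda)$.

Let $p=\mathrm{hd}(c)$. The probability that $f(T_c)\ne\tau_p$ is at most $\eta_p/q(c)<1/2$. The probability that some argument $t$ of the root of $T_c$ has a subtree of value other than $\tau_t$ is also below $1/2$. Some derivation avoids both events, and it gives the equation. ∎

If $a$ vanishes on $D$, these equations give $\tau_p=0$ by induction along $\prec$, and hence $a=0$. So the count vector on $\Sigma\setminus D$ leaves any given proper affine subspace with probability at least $1/(2\Lambda^2)$. Step 2 therefore draws at most $1+2\Lambda^3$ sentences on average. By Markov's inequality, polynomially many suffice except with probability $\delta/4$.

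LEMMA 5.5. *From the sentences $w_0,\dots,w_r$ of step 2, all $h(c)$ can be computed in time polynomial in $\Lambda$ and their total length.*

PROOF. Number the letters $x_1,\dots,x_k$. For an indeterminate $z$, let
$$\alpha=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad \beta=\begin{pmatrix}1&0\\z&1\end{pmatrix},$$
and map $x_i$ to $\alpha^i\beta\alpha^{-i}$. Write the image of $h(c)$ as
$$M_c=I+M_{c,1}z+M_{c,2}z^2+\cdots .$$
By (3), it is a product of at most $N=4\Lambda(2k+1)$ factors $\alpha^{\pm1},\beta^{\pm1}$. So it has degree at most $N$, and its coefficients are integers of $O(N)$ bits. For $c\in D$ it is known.

Suppose that all coefficients of degree below $j$ are known. In the image of $h(w_i)$, the coefficient of $z^j$ is
$$\sum_{c\notin D}|w_i|_c\,M_{c,j}+K_{i,j},$$
where $K_{i,j}$ is computed from known coefficients by truncated multiplication. Since $h(w_i)=h(w_0)$,
$$\sum_{c\notin D}\bigl(|w_i|_c-|w_0|_c\bigr)M_{c,j}=K_{0,j}-K_{i,j}\qquad(1\le i\le r).$$
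This system is nonsingular by affine independence. Solving it for $j=1,\dots,N$ gives every $M_c$.

It remains to decode the matrices, for which we use the usual ping-pong argument. Put $z=3$ and let the matrices act as fractional linear maps. Associate with $\alpha,\alpha^{-1},\beta,\beta^{-1}$ the disjoint intervals $(1,\infty)$, $(-\infty,-1)$, $(0,1)$, $(-1,0)$. Each of the four maps sends into its own interval both the point $1$ and the three intervals other than that of its inverse.

Hence a nonempty reduced word sends $1$ into the interval of its first letter. Removing first letters in turn recovers the reduced word in $\alpha,\beta$. In that word, each $\beta^{\pm1}$ preceded by a total $\alpha$-exponent $i$ stands for $x_i^{\pm1}$. ∎

Step 3 recovers the word order that $h$ has lost.

LEMMA 5.6. *With a polynomial sample, except with probability $\delta/4$, step 3 finds $\lambda_c=A_p^{-1}L_c$ and $\rho_c=R_cB_p^{-1}$ for every $c$. Here $p=\mathrm{hd}(c)$ and the frame is the initial one. The time is polynomial in $\Lambda$ and the total length of the sample.*

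PROOF. For $y\in\mathcal T$, put
$$\Phi_c(y,w)=\sum_{w=ucv}\mathrm{dist}(y,h(u)^{-1})^2,\qquad \Phi_c(y)=\mathbb E\,\Phi_c(y,w).$$
This is finite, since $|h(u)|\le4\Lambda|w|$. The function $\Phi_c$ is continuous and tends to infinity on the locally finite tree $\mathcal T$. So it has a minimiser $b_c$.

Along a geodesic with arc length $\theta$, the distance to a fixed point has the form $a+|\theta-\theta_0|$ with $a\ge0$. Its square minus $\theta^2$ is convex. Therefore
$$\Phi_c(y)\ge\Phi_c(b_c)+\nu(c)\,\mathrm{dist}(y,b_c)^2,\tag{4}$$
and $b_c$ is unique.

*The barycentres determine $\lambda_c$.* For a $p$-context $C$, let $g_C$ be the image under $h$ of the words to the left of its hole. If the hole is filled by a derivation with root $c$, the words preceding this $c$ have image $g_CL_c$, whatever the subtrees are. By (1),
$$\Phi_c(y)=q(c)\sum_Cq(C)\,\mathrm{dist}(L_c\,y,\ g_C^{-1})^2 .$$
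So the point $L_cb_c$ is the same for all words with head $p$. Comparing $c$ with $d_p$ gives
$$(A_p^{-1}L_c)\,b_c=b_{d_p}.\tag{5}$$

*The barycentres can be estimated.* At most $2|P|$ points $y$ lie at distance exactly $1/5$ from $b_c$. For each of them, put $Z=\Phi_c(y,w)-\Phi_c(b_c,w)$. By (4), $\mathbb EZ\ge1/(25\Lambda)$. Moreover,
$$|Z|\le|w|\bigl(\mathrm{dist}(1,b_c)+4\Lambda|w|+1\bigr),$$
and (4) gives $\mathrm{dist}(1,b_c)^2\le\Phi_c(1)/\nu(c)\le16\Lambda^3\,\mathbb E|w|^3$. Thus $\mathbb EZ^2$ is polynomial.

Except with probability $\delta/4$, the sample means of all these variables $Z$ are positive. The empirical sum is convex along geodesics, so then $\mathrm{dist}(\hat b_c,b_c)<1/5$ for all $c$.

*Rounding is exact.* By (5), $A_p^{-1}L_c$ satisfies the inequality of step 3. No other element does, because a nontrivial element of $F$ moves every point of $\mathcal T$ by at least $1$. The value of $\rho_c$ follows from $p=L_c\,h(c)\,R_c$.

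To compute $\hat b_c$, minimise a quadratic polynomial on each edge of the subtree spanned by the sampled vertices. To compute $\lambda_c$, take a vertex $v$ nearest to $\hat b_c$. Then $\lambda_cv$ is one of the at most two vertices at distance less than $1$ from $\hat b_{d_p}$, and both can be tried. ∎

### 5.3. Correctness of the last step

In a given frame, call a positive word *complete* if it is a product of words $U_t$.

LEMMA 5.7. *The longest common prefix of two complete words is complete. So is their longest common suffix.*

PROOF. By induction along $\prec$, complete words have the following property: every occurrence of a letter $x_t$ is followed, within the word, by $B_t$. The longest common prefix $C$ of two complete words inherits this property, since both words continue with $B_t$ after such an occurrence.

Write the first word as a product of words $U_t$, and remove from $C$ the initial factors that it contains entirely. What remains is empty or a proper prefix of some $U_p$, and it still has the property. It cannot contain $x_p$, for it would then be all of $U_p$. So it is a prefix of $A_p$, which is a product of words $U_t$ with $t\prec p$.

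Repeat the argument with $A_p$. The index decreases each time, so eventually nothing remains. Suffixes are symmetric. ∎

LEMMA 5.8. *Throughout step 4, there is a frame in which the words held by the learner represent*
$$\sigma=s,\qquad\lambda_c=A_{\mathrm{hd}(c)}^{-1}L_c,\qquad\rho_c=R_cB_{\mathrm{hd}(c)}^{-1}.\tag{6}$$
*The step ends in polynomial time, with $x_s=s$ and with all $\lambda_c,\rho_c$ positive.*

PROOF. By Lemmas 5.5 and 5.6, (6) holds in the initial frame.

Suppose that $A_p=CV$ as positive words, with $C$ complete. Then $C$ is a product of words $U_t$ with $t\prec p$. Replacing $A_p$ by $C$ therefore gives a new frame, in which $x_p$ is replaced by $Vx_p$ and the other letters are unchanged. The left move $(p,V)$ is exactly the update that preserves (6). Right moves are symmetric.

The first two moves have this form with $C$ empty, because $\sigma=U_s$. They make $A_s$ and $B_s$ empty, so that $x_s=s$ from then on.

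In the loop, let $p=\mathrm{hd}(c)$, and write $A_p=CV$ and $L_c=CV'$, where $C$ is the longest common prefix. The reduced form of $\lambda_c$ is $V^{-1}V'$. If $V$ is empty, $\lambda_c$ is positive. Otherwise the algorithm may apply the move $(p,V)$, and this move has the required form by Lemma 5.7. The same holds for $\rho_c$. So (6) is preserved, and all the words are positive when the loop ends.

After a left move, each old word $U_t$ is obtained from the new one by substituting $Vx_p$ for the new letter. Right moves are similar. Hence every move of the loop strictly decreases $\sum_t|U_t|$, which is at most $2\Lambda^2$ initially. By (6), the words held keep polynomial length. ∎

PROOF OF THEOREM 3.4. Each of steps 1 to 3 fails with probability at most $\delta/4$. By Markov's inequality, the samples have polynomial total length except with probability $\delta/4$. We stop the algorithm if a step is undefined or exceeds its polynomial bound. Assume that none of these events occurs, and work in the final frame.

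Let $S_p$ be the formal series over $\Sigma$ that counts the derivations from $x_p$ in $H$. For a positive word $W$, let $[W]$ be the product obtained by replacing each $x_t$ with $S_t$. Then
$$S_p=\sum_{\mathrm{hd}(c)=p}[\lambda_c]\,c\,[\rho_c].$$
By (6), $A_p\lambda_c=L_c$ and $\rho_cB_p=R_c$ in $F$. All these words are positive, so the equalities hold letter by letter. Therefore
$$[U_p]=[A_p]\,S_p\,[B_p]=\sum_{\mathrm{hd}(c)=p}[L_c]\,c\,[R_c].$$
Thus the series $[U_p]$ satisfy the equations that count derivations in $G$. Every term of these equations contains a terminal, so their solution is unique by induction on length. Since $[U_s]=S_s$, each string has equally many derivations in $G$ and in $H$.

The probability of a sentence is its number of derivations times the product of the weights of its words. This proves part 1.

If $|U_p|\ge2$, the product $[U_p]$ expresses the set of $p$-phrases as a concatenation of two sets of nonempty strings. So the hypothesis of part 2 makes all $A_p$ and $B_p$ empty, and (6) gives $H=G$. ∎

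PROOF OF COROLLARY 3.5. It suffices to find the heads, since a set containing a one-word phrase satisfies the hypothesis of part 2. Let $D'$ be the set of words whose unmarked tag is a singleton. Their heads are known.

In a derivation, every head except that of the root fills one argument. So if $p$ occurs $N_p$ times in the tags of a sentence, the number of words with head $p$ is $N_p/2$ for $p\ne s$, and $(N_s+1)/2$ for $p=s$. Each sentence thus gives a linear equation on the indicator vector of the words outside $D'$ that have head $p$.

Apply Lemma 5.4 with $\tau=0$ and with $a$ vanishing on $D'$. It gives $\tau_p=0$ for every $p$, hence $a=0$. So the count vector on $\Sigma\setminus D'$ leaves any proper linear subspace with probability at least $1/(2\Lambda^2)$. Except with probability $\delta/2$, a polynomial sample therefore contains all words and determines the indicator vectors. Now apply Theorem 3.4 with $\delta/2$. ∎

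### 5.4. Why rare words do no harm

PROOF OF THEOREM 3.6. We proceed in three stages, allowing each a failure probability of $\delta/3$. Put $\eta=\varepsilon/(6n)$.

*Pruning.* For $c\in\Delta\subseteq\Sigma$, let $E(\Delta,c)$ be the event that $w$ belongs to $\Delta^+$ and contains $c$. There are at most $n2^n$ such events. By Hoeffding's inequality, $O(\eta^{-2}(n+\log(1/\delta)))$ sentences estimate all their probabilities within $\eta$.

Start with $\Delta=\Sigma$, and repeatedly delete a word $c$ for which the estimate of $E(\Delta,c)$ is below $2\eta$. Unseen words are deleted first, so $\Sigma$ need not be known. Each deletion loses probability less than $3\eta$. At the end, $\Pr(w\in\Delta^+)\ge1-\varepsilon/2$, and $\Pr E(\Delta,c)\ge\eta$ for every $c\in\Delta$.

*Learning the rules.* Let $z_p$ be the probability that $T_p$ uses only words of $\Delta$. Conditioned on $\Delta^+$, sentences come from the restriction of $G$ to $\Delta$, with the renormalised weights (see [3])
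$$q'(c)=\frac{q(c)}{z_{\mathrm{hd}(c)}}\prod_{t\text{ argument of }c}z_t .$$
Indeed, these weights sum to $1$ for each remaining head, and along a derivation the factors $z_t$ cancel, leaving $1/z_s$.

This stochastic grammar has mean length at most $2M$, and each of its words occurs with probability at least $\eta$. Apply Theorem 3.4 with $\Lambda=2M/\eta$, discarding the sentences outside $\Delta^+$. We obtain $H$ with $\mathcal L(H)=\mathcal L(G)\cap\Delta^+$, such that $(H,q')$ has the conditional distribution.

*Learning the weights.* Let $\nu$ now refer to the conditional distribution. Take sample means $\hat\nu(c)>0$ with $\sum_c|\hat\nu(c)-\nu(c)|\le\varepsilon/2$, and put $\hat q(c)=\hat\nu(c)/\hat\nu(\mathrm{hd}(c))$. These are relative frequencies in a finite sample of derivations of $H$, so they give finite expected size [3].

Couple the derivations of $(H,q')$ and $(H,\hat q)$ node by node. The probability that they ever differ is at most
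$$\frac12\sum_p\nu(p)\sum_{\mathrm{hd}(c)=p}|q'(c)-\hat q(c)|\;\le\;\sum_c|\nu(c)-\hat\nu(c)|\;\le\;\varepsilon/2 .$$
The conditioning costs at most another $\varepsilon/2$. ∎

## 6. Conclusion

For pattern $P_1$, the proposal of [1] can be carried out in polynomial time. Language-independent tags and random positive examples determine the tagged language, and the learner finds it without parsing a sentence or testing an inclusion. Theorem 3.2 shows that, under a standard assumption, arbitrary distributions are out of reach. Theorem 3.3 shows that the freedom to move arguments is needed in general.

Our proofs do not cover iterated adjoints or an arbitrary order on primitive categories, and they do not settle whether inclusion of feature-tagged languages is decidable. It also remains open whether heads can be dispensed with altogether. That would give a polynomial learner for rigid grammars of pattern $P_1$ from plain strings.
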